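\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\virA}{\mathcal{A}}
\newcommand{\virB}{\mathcal{B}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{problem}{\textbf{Problem}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{An elementary proof of the extinction criterion for competitive spreading on bilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the mean-field $SI_1SI_2S$ model at an equilibrium where one process is absent and the other is endemic throughout its layer. Watkins, Nowzari, Preciado and Pappas showed that such an equilibrium is locally exponentially stable exactly when a matrix attached to the absent process is Hurwitz. The existing proofs known to us combine both directions of the linearization theorem with a separate stability theorem for the single-layer model. We replace all of this by a cycle of three short implications that uses only calculus and linear algebra. Sufficiency comes from checking the faces of one shrinking box, and necessity from integrating one scalar equation. The proof gives an explicit local region of attraction and decay rate. For strongly connected layers and costs of posynomial type, it also yields geometric programs for resource allocation without the Perron--Frobenius theorem.
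\end{abstract}

\section{Introduction}
When two processes compete for the nodes of a network, an established process can keep the other out by reducing the supply of susceptible nodes. The central theorem of Watkins, Nowzari, Preciado and Pappas \cite[Thm.~1]{WNPP} makes this exact for the heterogeneous mean-field $SI_1SI_2S$ model. Multiply each spreading rate of the unwanted process by the steady-state probability that the receiving node is free of its endemic competitor. The equilibrium is then locally exponentially stable if and only if the resulting linear spreading model is. The design methods of \cite{WNPP} all rest on this criterion, and our aim is to prove it as simply as we can.

\paragraph*{Literature review}
The model comes from \cite{Wei}, and the threshold for homogeneous rates from \cite{Sahneh}. The proof in \cite{WNPP} computes a block-triangular Jacobian and imports two results. One is the linearization theorem, by which an equilibrium of a smooth system is exponentially stable if and only if its Jacobian is Hurwitz \cite[Thm.~4.15, Cor.~4.3]{Khalil}. The other is the exponential stability of the single-layer endemic state, which Khanafer, Ba\c{s}ar and Gharesifard \cite[Thm.~3]{KBG} obtain from a stability criterion for Metzler matrices. Ye, Anderson and Liu \cite[Thm.~3.10]{YAL} give a spectral-radius form of the extinction criterion. Their strategy is carried over to three processes in \cite[Thm.~2]{GYAU}, where the linearization theorem is combined with the theory of irreducible $M$-matrices. Recent work on a controlled model again passes through the triangular Jacobian and single-layer stability \cite{GYA}. The shortest route we know in this literature is that of \cite{WNPP} together with \cite{KBG}.

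The devices we use have precedents. Measuring deviations relative to the endemic state goes back to Lajmanovich and Yorke \cite{LY}, and the endemic state is also the test vector in \cite{KBG}. Shrinking boxes are sublevel sets of max-separable Lyapunov functions \cite{FBJ,Coogan}. The characterization of Hurwitz Metzler matrices by a positive vector is classical \cite{BP}, as is the integral that constructs the vector. Our necessity argument is the Lyapunov--Perron integral identity (see \cite{Coppel}) in a single eigendirection. The use of geometric programming follows \cite{Preciado,WNPP}. These references are given for credit, and no result from them is assumed below.

\paragraph*{Statement of contributions}
We give a self-contained proof of both directions of \cite[Thm.~1]{WNPP}, for heterogeneous rates and directed layers with arbitrary node sets. It forms no Jacobian of the coupled system. It needs no linearization theorem, single-layer stability theorem, or Perron--Frobenius theory. The main observation is that the endemic process has a stability margin at each node equal to its own prevalence there. The competitor can be absorbed into this margin, so one estimate handles both processes at once.

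The endemic case is Theorem~\ref{thm:main}, and Remark~\ref{rem:zero} settles the degenerate case in which both processes are absent. We then derive the allocation programs of \cite[Thms.~2 and~3]{WNPP}, with an adjustment of variables explained in Remark~\ref{rem:gp}.

\subsection{Notation and Mathematical Review}
\paragraph*{Vectors and Matrices}
Inequalities and absolute values are entrywise, and $a\ll b$ means $a_i<b_i$ for every $i$. We write $\one$ for the all-ones vector and $e_k$ for the $k$th coordinate vector. The largest real part of an eigenvalue of $M$ is $\mu(M)$. The matrix is \emph{Hurwitz} if $\mu(M)<0$, in which case $e^{Mt}$ decays exponentially.

\paragraph*{Stability}
An equilibrium $\bar\xi$ is \emph{locally exponentially stable} if there are $C,\gamma>0$ such that
\[
\|\xi(t)-\bar\xi\|\le Ce^{-\gamma t}\|\xi(0)-\bar\xi\|,\qquad t\ge0,
\]
for all $\xi(0)$ sufficiently near $\bar\xi$. The choice of norm is immaterial.

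\paragraph*{Geometric Programming}
A \emph{posynomial} is a finite sum of terms $c\,\xi_1^{a_1}\cdots\xi_m^{a_m}$ in positive variables, with $c>0$ and real exponents. Minimizing a posynomial subject to positive upper bounds on posynomials is a \emph{geometric program}.

\section{Model and Problem Statement}
Processes $\virA$ and $\virB$ spread on finite digraphs $G_A=(V^A,E^A)$ and $G_B=(V^B,E^B)$, whose node sets may differ. A vector indexed by one layer is extended by zero to the remaining nodes. Put $A_{ij}=\beta^\virA_{ji}$, the spreading rate of $\virA$ from $j$ to $i$, which is positive on edges and zero otherwise. Define $B$ likewise. The mean-field infection probabilities $x$ and $y$, written $\Phi^\virA$ and $\Phi^\virB$ in \cite{WNPP}, obey
\begin{align}
\dot x_i&=s_i(Ax)_i-\delta^\virA_i x_i, && i\in V^A,\label{eq:x}\\
\dot y_i&=s_i(By)_i-\delta^\virB_i y_i, && i\in V^B,\label{eq:y}
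\end{align}
where $s_i=1-x_i-y_i$. The healing rates $\delta^\virB_i$ are positive. The signs of the $\delta^\virA_i$ play no role, so we allow them to be any real numbers. A state is \emph{admissible} if $x,y,s\ge0$.

The point $(0,p)$ is an equilibrium exactly when
\begin{equation}\label{eq:p}
(1-p_i)(Bp)_i=\delta^\virB_i p_i,\qquad i\in V^B.
\end{equation}
We call a solution \emph{endemic} if $0<p_i<1$ on $V^B$. When $G_B$ is strongly connected, as in \cite{WNPP}, every nonzero solution with entries in $[0,1]$ is endemic. Indeed, \eqref{eq:p} excludes $p_i=1$, and $p_i=0$ would force $p$ to vanish at the in-neighbors of $i$, and hence everywhere.

\begin{problem}[Extinction]
Given an endemic $p$, decide whether $(0,p)$ is locally exponentially stable.
\end{problem}

\section{Extinction Conditions}
Put $z_i=1-p_i$, and define the matrix
\[
J=\diag(z)A-\diag(\delta^\virA),
\]
indexed by $V^A$. This is the matrix $J_{11}$ of \cite{WNPP}, whose theorem is the equivalence of (a) and (b) below.

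\begin{theorem}[Extinction Criterion]\label{thm:main}
Let $p$ be an endemic solution of \eqref{eq:p}. The following are equivalent.
\begin{enumerate}[(a)]
\item The equilibrium $(0,p)$ of \eqref{eq:x}--\eqref{eq:y} is locally exponentially stable.
\item $J$ is Hurwitz.
\item There is a vector $u\gg0$ on $V^A$ with $Ju\ll0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w=y-p$, so that $s_i=z_i-x_i-w_i$.

\smallskip
\emph{(a)$\Rightarrow$(b).}
Suppose that $v^TJ=\lambda v^T$ for a complex vector $v$ with $v_k\neq0$, and that $\operatorname{Re}\lambda\ge0$. Start from $x(0)=\eta e_k$, $w(0)=0$, with $\eta>0$ small. Equation \eqref{eq:x} reads $\dot x=Jx-N$, where $N_i=(x_i+w_i)(Ax)_i$. By (a), $|v^TN|\le K\eta^2e^{-2\gamma t}$ with $K$ independent of $\eta$. Integrate
\[
\frac{d}{dt}\bigl(e^{-\lambda t}v^Tx\bigr)=-e^{-\lambda t}v^TN
\]
over $[0,\infty)$. Since $|e^{-\lambda t}|\le1$ and $x(t)\to0$, we get $\eta|v_k|\le K\eta^2/(2\gamma)$, which is false for small $\eta$.

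\smallskip
\emph{(b)$\Rightarrow$(c).}
For large $c$ we have $J+cI\ge0$, so $e^{Jt}=e^{-ct}e^{(J+cI)t}\ge e^{-ct}I$. Hence the convergent integral $u=\int_0^\infty e^{Jt}\one\,dt$ satisfies $u\gg0$ and $Ju=-\one$.

\smallskip
\emph{(c)$\Rightarrow$(a).}
Let $q=Bp$. By \eqref{eq:p}, $q_i>0$ and $q_i+\delta_i^\virB=q_i/p_i$ on $V^B$. Subtracting \eqref{eq:p} from \eqref{eq:y} therefore gives the exact equation
\begin{equation}\label{eq:w}
\dot w_i=s_i(Bw)_i-q_i\,(w_i/p_i+x_i).
\end{equation}
Scale $u$ down so that $u_i<1$ on $V^A$ and $u_i<p_i$ on $V^B$. The inequalities
\begin{align}
(z_i+2\rho)(Au)_i-\delta^\virA_iu_i&<-\rho u_i, && i\in V^A,\label{eq:rA}\\
q_i\,(z_i+2\rho-1+u_i)&<-\rho p_i, && i\in V^B,\label{eq:rB}
\end{align}
hold at $\rho=0$, so they hold for some $\rho>0$. We use the norm
\[
\|(x,w)\|=\max\Bigl\{\max_{i\in V^A}\frac{|x_i|}{u_i},\ \max_{i\in V^B}\frac{|w_i|}{p_i}\Bigr\}.
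\]

Let $\|(x,w)(0)\|<r_0\le\rho$, and put $r(t)=r_0e^{-\rho t}$. Suppose that the norm reaches $r$, and consider the first time it does. At that time $|x|\le ru$ and $|w|\le rp$, so
\[
|Ax|\le rAu,\qquad |Bw|\le rq,\qquad |s_i|\le z_i+2\rho.
\]
Moreover, $\sigma x_i=ru_i$ for some $i\in V^A$, or $\sigma w_i=rp_i$ for some $i\in V^B$, where $\sigma=\pm1$. In these two cases, \eqref{eq:x} and \eqref{eq:w} give respectively
\begin{align*}
\sigma\dot x_i&\le r\bigl[(z_i+2\rho)(Au)_i-\delta_i^\virA u_i\bigr]<\dot r\,u_i,\\
\sigma\dot w_i&\le r\,q_i\,(z_i+2\rho-1+u_i)<\dot r\,p_i.
\end{align*}
So $\sigma x_i-ru_i$ or $\sigma w_i-rp_i$ reaches zero from below with a negative derivative, which is impossible. Thus the norm stays below $r$, and in particular the solution exists for all $t\ge0$. Letting $r_0$ decrease to the initial norm yields
\begin{equation}\label{eq:decay}
\|(x,w)(t)\|\le e^{-\rho t}\,\|(x,w)(0)\|
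\end{equation}
whenever $\|(x,w)(0)\|<\rho$.
\end{proof}

\begin{remark}[Admissible States]
The equilibrium lies on the boundary of the admissible set, so one might require stability only for admissible initial states. The criterion is the same for this weaker notion. The proof of (a)$\Rightarrow$(b) uses only the states $(\eta e_k,p)$, and these are admissible for $0<\eta\le z_k$.
\end{remark}

\begin{remark}[Explicit Constants]
With $u$ scaled as in the proof, the radius and rate $\rho$ in \eqref{eq:decay} can be any positive number smaller than both
\[
\min_{i\in V^A}\frac{-(Ju)_i}{2(Au)_i+u_i}
\quad\text{and}\quad
\min_{i\in V^B}\frac{q_i(p_i-u_i)}{2q_i+p_i}.
\]
This is just \eqref{eq:rA}--\eqref{eq:rB} solved for $\rho$.
\end{remark}

\begin{remark}[The Zero Solution]\label{rem:zero}
Equation \eqref{eq:p} is also solved by $p=0$. The origin is locally exponentially stable if and only if both $J=A-\diag(\delta^\virA)$ and $J'=B-\diag(\delta^\virB)$ are Hurwitz. To see this, note that now $z=\one$ and $w=y$, so the layers play symmetric roles. The first step of the proof, applied to each layer, gives necessity. For sufficiency, the second step gives positive vectors $u,u'$ with $Ju\ll0$ and $J'u'\ll0$, which we scale to have entries below $1$. The third step then applies to the box $|x|\le ru$, $|y|\le ru'$, with \eqref{eq:rA} imposed in each layer and every face estimated as for $x_i$.

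Thus (a)$\Leftrightarrow$(b) remains true at $p=0$ when $J'$ is Hurwitz. Otherwise the origin is not exponentially stable for any rates of $\virA$, so the statement in \cite{WNPP} has to be read as excluding that case.
\end{remark}

For design we need a non-strict form of (b)$\Leftrightarrow$(c). This is the classical Collatz--Wielandt characterization \cite{BP}, and it follows from what we have proved.

\begin{cor}[Rate Certificate]\label{cor:rate}
Let $p$ be endemic, let $G_A$ be strongly connected, and let $\theta$ be real. Then $\mu(J)\le\theta$ if and only if $Ju\le\theta u$ for some $u\gg0$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} with healing rates $\delta_i^\virA+\theta'$ says that $\mu(J)<\theta'$ if and only if $Ju\ll\theta'u$ for some $u\gg0$. Letting $\theta'\downarrow\theta$ proves the ``if'' part. Conversely, if $\mu(J)\le\theta$, normalize these vectors to have sum $1$ and take a limit point $u$ as $\theta'\downarrow\theta$. Then $u\ge0$, $u\ne0$ and $Ju\le\theta u$. If $u_i=0$, then $z_i(Au)_i\le0$, so $u$ vanishes at the in-neighbors of $i$, and hence everywhere. Therefore $u\gg0$.
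\end{proof}

\section{Optimal Resource Allocations}
We now fix $\virB$ and its endemic state, and choose the rates of $\virA$. An \emph{allocation} consists of spreading rates $\beta^\virA_{ij}>0$ for $(i,j)\in E^A$ and healing rates $\delta^\virA_i\in[0,\hat\delta_i)$, where the $\hat\delta_i>0$ are given. Put $\tau_i=\hat\delta_i-\delta_i^\virA$. As in \cite{WNPP}, the cost is
\[
F(\beta^\virA,\tau)=\sum_{(i,j)\in E^A}f_{ij}(\beta^\virA_{ij})+\sum_{i\in V^A}\hat g_i(\tau_i),
\]
where $f_{ij}$ and $\hat g_i$ are posynomials. We do not need the $f_{ij}$ to be monotone.

\begin{problem}[Allocation]
Minimize the cost subject to a margin $\mu(J)\le-\epsilon$, or minimize $\mu(J)$ subject to a budget $F\le\mathfrak C$.
\end{problem}

The vector $u$ of Theorem~\ref{thm:main} supplies the auxiliary variables. For $i\in V^A$, define the posynomial
\begin{equation}\label{eq:H}
H_i=\tau_i+z_i\sum_{j:(j,i)\in E^A}\beta^\virA_{ji}\frac{u_j}{u_i}
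=\hat\delta_i+\frac{(Ju)_i}{u_i}.
\end{equation}

\begin{theorem}[Allocation Programs]\label{thm:gp}
Let $p$ be endemic, let $G_A$ be strongly connected, and let $F$ be as above.
\begin{enumerate}[(i)]
\item For $0<\epsilon<\min_i\hat\delta_i$, the geometric program
\[
\underset{\beta^\virA,\tau,u}{\text{minimize}}\ F
\quad\text{subject to}\quad H_i+\epsilon\le\hat\delta_i\ \ \forall i
\]
is feasible. Its minimizers give exactly the cheapest allocations with $\mu(J)\le-\epsilon$. As $\epsilon\downarrow0$, its infimum tends to the infimal cost of making $(0,p)$ locally exponentially stable.
\item For $\mathfrak C>0$ and $\bar\delta>\max_i\hat\delta_i$, the minimizers of the geometric program
\begin{align*}
\underset{\beta^\virA,\tau,u,\lambda}{\text{minimize}}\quad&\lambda\\
\text{subject to}\quad&H_i+(\bar\delta-\hat\delta_i)\le\lambda\ \ \forall i,\\
&\tau_i\le\hat\delta_i\ \ \forall i,\qquad F\le\mathfrak C
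\end{align*}
give exactly the allocations that minimize $\mu(J)$ within the budget.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:H}, the constraints in (i) say that $Ju\le-\epsilon u$, and they force $\tau_i<\hat\delta_i$. By Corollary~\ref{cor:rate}, the feasible points therefore give exactly the allocations with $\mu(J)\le-\epsilon$. One feasible point is $u=\one$ with all $\beta^\virA_{ij}$ and $\tau_i$ small. As $\epsilon\downarrow0$, these sets of allocations increase to $\{\mu(J)<0\}$, which is the set of stabilizing allocations by Theorem~\ref{thm:main}.

In (ii), the first constraints say that $Ju\le(\lambda-\bar\delta)u$, and the others describe the allocations within budget. By Corollary~\ref{cor:rate}, the least feasible $\lambda$ for each such allocation is $\bar\delta+\mu(J)$.
\end{proof}

\begin{remark}[Relation to the Original Programs]\label{rem:gp}
The programs in \cite{WNPP} evaluate $\hat g_i$ at $\bar\delta-\delta^\virA_i$, although it is defined there as a function of $\hat\delta_i-\delta_i^\virA$. We use the latter variable so that $F$ is the stated cost. As noted in \cite[Rem.~2]{WNPP}, optimality under the strict constraint $\mu(J)<0$ is meant in the limit $\epsilon\downarrow0$. We do not claim that the infima are attained for every choice of costs.
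\end{remark}

\section{Discussion}
The argument of \cite{WNPP,KBG} is brief on the page because its analytic work is done by the theorems it cites. Written out with the proofs in \cite{Khalil,KBG}, it requires:
\begin{enumerate}[1)]
\item the solution of a Lyapunov matrix equation and a perturbation estimate, for sufficiency;
\item a converse Lyapunov theorem for nonlinear systems and a second perturbation estimate, for necessity;
\item the stability criterion for Metzler matrices, for the endemic block of the Jacobian.
\end{enumerate}
In the proof of Theorem~\ref{thm:main}, item 2) is replaced by one scalar integration. Items 1) and 3) are replaced together by the formula for $u$ and the two face inequalities. We do not reprove the general theorems, and we never examine the spectrum of the endemic block.

The saving has a simple source. The earlier route starts with the positive vector $p$, converts it into information about eigenvalues, and converts that into a quadratic Lyapunov function. Equation \eqref{eq:w} shows that $p$ already controls the nonlinear system. In units of $rq_i$, the neighbors of node $i$ push it out of the box with strength at most $1-p_i+2\rho$, while the node pulls back with strength $1$. The competitor adds at most $u_i$, which we are free to make smaller than $p_i$.

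\section{Summary and Future Work}
We have proved the extinction criterion of \cite{WNPP} by elementary means, and have used the same positive vector to obtain the allocation programs. The results are local and concern the mean-field equations. Condition (b) alone cannot give global attraction, because both single-process equilibria can be locally stable at once \cite{YAL}. A natural next step is to include the size of the box in the allocation problem, so that a design comes with a guarantee against outbreaks of a prescribed size.

\end{document}
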